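# Log-concavity and the complexity of inference in cumulative distribution networks with cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

A cumulative distribution network (CDN) writes a joint CDF as a product of local CDFs. We determine when approximate inference is possible on all graphs, for every family of local functions whose arguments, of any number, are independent given a latent variable. The answer depends only on whether the logarithm of the conditional CDF has a log-concave law. If it does, a Gibbs sampler that uses only finite differences of single functions approximates the likelihood of any interval evidence in polynomial time. If it does not, approximation within an exponential factor is NP-hard for worst-case evidence, even at a bounded degree that depends on the family. For Archimedean copulas the same dichotomy holds for densities, and Clayton networks change from tractable to hard exactly at parameter $\theta=1$. Every infinitely extendible copula family with Kendall's $\tau>1/3$ is hard. We also show that posterior sampling in latent Dirichlet allocation is intractable for every fixed rational hyperparameter $\alpha<1$, unless NP = RP.

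## 1 Introduction

In a CDN, marginal CDFs can be read directly from the local functions. Likelihoods and conditional CDFs are harder to obtain, because they are mixed derivatives or differences of the whole product. Huang and Frey [5] computed them on trees with the derivative-sum-product (DSP) algorithm, and left open how to do so, exactly or approximately, on graphs with cycles. Huang, Jojic and Meek [6] gave an exact junction tree method, whose cost is exponential in the treewidth. Silva [16] studied products of copulas [9] and proposed two kinds of sampler. One runs over the terms of the product rule, and the other over the latent variables behind Clayton copulas. Neither came with a bound on its running time.

Copulas are usually specified as families with a member in every dimension. By de Finetti's theorem, any consistent exchangeable family of this kind has the form $\mathbb E\prod_i H(x_i)$ for a random CDF $H$. We classify all such families, together with their non-exchangeable analogues. Inference from interval evidence is tractable on all graphs when $\log H$ has log-concave finite-dimensional laws, given the same local differences that DSP uses. In every other case it is NP-hard to approximate.

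The closest earlier result concerns latent Dirichlet allocation (LDA). Sontag and Roy [18] observed that the posterior of a document is log-concave when $\alpha\ge1$, so that it can be sampled efficiently. They proved sampling hard when $\alpha$ shrinks rapidly with the instance, and left the general question open. Exact evaluation of the likelihood is #P-hard [13]. LDA is a special case of a Clayton network, and our classification places its threshold at exactly $\alpha=1$.

Our mixing proof uses the cross-ratio isoperimetry of Lovász and Vempala [11, 12]. Our hardness proof follows the plan, familiar from spin systems [17], of encoding Max-Cut in gadgets with two phases. The two sides meet because every failure of log-concavity can be amplified by suitable evidence into such a gadget.

### 1.1 Example: Two functions competing to explain the same variables

The Clayton function with parameter $\theta>0$ is

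$$\phi(\mathbf x)=\Big(1+\sum_i e^{-x_i}\Big)^{-1/\theta}=\mathbb E\prod_i\exp(-Ve^{-x_i}),\qquad V\sim\mathrm{Gamma}(1/\theta).$$

Attach two copies of $\phi$ to the same variables, with latent variables $V$ and $V'$. The data depend only on $V+V'$, so the share $V/(V+V')$ has posterior law $\mathrm{Beta}(1/\theta,1/\theta)$. For $\theta\le1$ this law is log-concave. For $\theta>1$ it is U-shaped, and one function tends to explain most of the variables. We will see that cycles can magnify this tendency, however slight, into a hard combinatorial choice.

## 2 CDNs built from latent families

**Definition.** *A latent family is a random collection $H=(H_t)$ of univariate CDFs, indexed by types $t$. Its members are the functions*

$$\phi(x_1,\dots,x_k)=\mathbb E\prod_{j=1}^k H_{t_j}\big(g_j(x_j)\big),\qquad k\ge1, \tag{1}$$

*where each $g_j:\mathbb R\to[-\infty,\infty]$ is nondecreasing and right-continuous, with limits $-\infty$ and $\infty$. A network over $H$ is a CDN $F(\mathbf x)=\prod_c\phi_c(\mathbf x_c)$ whose functions are members of $H$ or arbitrary univariate CDFs.*

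Every multivariate CDF is a member of some family: take $H_t(y)=\mathbf 1\{Y_t\le y\}$. The *Archimedean* family with frailty $V>0$ has $H(y)=\exp(-Ve^{-y})$ [14]. Its members are $\psi(\sum_j s_j(x_j))$, where $\psi(s)=\mathbb Ee^{-sV}$ and each $s_j$ decreases from $\infty$ to $0$.

**Evidence.** Let the network have $n$ variables. Interval evidence is an event $\{a_i<X_i\le b_i\ \forall i\}$, and its likelihood $Z$ is its probability. Infinite endpoints are allowed, so this covers ordinal, censored and unobserved variables. A conditional CDF is a ratio of two likelihoods.

Give each function $c$ an independent copy $H_c$ of $H$, and let $H_{ci}(x)$ be the factor of (1) that belongs to variable $i$. For a univariate CDF, let $H_{ci}$ be that CDF. Put

$$A_{ci}=-\log H_{ci}(b_i),\qquad B_{ci}=\log H_{ci}(b_i)-\log H_{ci}(a_i),$$

with $B_{ci}=\infty$ if $H_{ci}(a_i)=0$. Given the $H_c$, the variables are independent, so

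$$Z=\mathbb E\Big[e^{-\sum_{c,i}A_{ci}}\prod_i R_i\Big],\qquad R_i=1-e^{-\sum_cB_{ci}}. \tag{2}$$

In Archimedean networks we also allow *exact* observations $X_i=b_i$ at points where the $H_{ci}$ are differentiable. Then $Z$ is a density in those coordinates, and (2) holds with $B_{ci}=(\log H_{ci})'(b_i)$ and $R_i=\sum_cB_{ci}$.

**Local values.** For a subset $T$ of the arguments of $\phi_c$, let

$$W_c(T)=\mathbb E\prod_{i\in c}e^{-A_{ci}}\,\omega_{ci}.$$

For interval evidence, $\omega_{ci}$ is $1-e^{-B_{ci}}$ if $i\in T$ and $e^{-B_{ci}}$ otherwise. For an exact observation, it is $B_{ci}$ if $i\in T$ and $1$ otherwise. Thus $W_c(T)$ is the mixed difference or derivative of $\phi_c$ in the variables $T$. Expanding (2) gives the product rule

$$Z=\sum_{\mathbf S}\prod_cW_c\big(\{i:c\in S_i\}\big). \tag{3}$$

Here $S_i$ ranges over the nonempty sets of functions containing $i$, and over singletons only if $i$ is observed exactly. Let $D=\sum_id_i$, where $d_i=1$ for an exact observation and $d_i$ is the number of functions containing $i$ otherwise.

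As in DSP, we assume that the local values can be evaluated. We count each evaluation, arithmetic operation and biased coin flip as one step. For an Archimedean function with exact observations, a local value requires only one derivative of $\psi$.

## 3 The dichotomy

A *level* is a pair $u=(t,y)$ with $y$ finite, and we write $H(u)=H_t(y)$. A network with evidence is *over $(H,U)$* if the levels reached at the endpoints $a_i,b_i$ lie in $U$. When $U$ is finite, each local value is an integer combination of polynomially many CDF values, since (1) depends only on the number of arguments at each level.

A law on $\mathbb R^d$ is *log-concave* if it has a log-concave density on the affine hull of its support. Point masses are included. Such laws are preserved by products, affine maps and weak limits [3].

**Definition.** *$H$ is log-concave on $U$ if, for all $u_1,\dots,u_d\in U$ at which $H$ is not almost surely zero, the vector $(\log H(u_1),\dots,\log H(u_d))$ is almost surely finite and has a log-concave law.*

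**Theorem (Dichotomy).** *Let $H$ be a latent family and $U$ a set of levels. Consider networks over $(H,U)$ with interval evidence.*

*(a) Suppose that $H$ is log-concave on $U$ and $Z>0$. For $0<\varepsilon<1$, a randomized algorithm returns $Z$ within a factor $1\pm\varepsilon$ with probability at least $3/4$. It makes $O(n^4D\varepsilon^{-2}\log(2n/\varepsilon))$ updates, each of which evaluates two local values for every function containing one variable.*

*(b) Otherwise there is $\varepsilon_0>0$ such that approximating $Z$ within a factor $e^{\varepsilon_0n}$ is NP-hard. So is approximating a conditional CDF within additive error $\varepsilon_0$. This holds for binary variables and a fixed finite list of functions, with each variable in at most two functions that are not univariate.*

**Theorem (Archimedean Densities).** *Consider the Archimedean family with frailty $V$. If $V$ has a log-concave law, part (a) holds for any mixture of exact and interval evidence. Otherwise there is $\varepsilon_0>0$ such that approximating the joint density at a point within a factor $e^{\varepsilon_0n}$ is NP-hard, for a fixed finite list of smooth functions.*

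Section 4 proves the positive halves of both theorems, and Section 5 proves the negative halves.

## 4 An algorithm for inference in log-concave networks

Assume the hypothesis of either positive half. Let $\boldsymbol\xi$ list the values $\log H_c(u)$ at the levels in use, omitting levels where $H$ vanishes almost surely. In the Archimedean case let $\boldsymbol\xi=(V_c)$ instead.

Each $A_{ci}$ is affine in $\boldsymbol\xi$. Each $B_{ci}$ is either identically $\infty$, or affine and nonnegative on the support. Hence every $R_i$ is concave and nonnegative. By (2), the posterior law $\pi$ of $\boldsymbol\xi$ is log-concave.

Expanding (2) before taking the expectation gives a joint law for $(\boldsymbol\xi,\mathbf S)$. Its $\mathbf S$-marginal is proportional to the terms of (3). Given $\mathbf S$, the latent variables of different functions are independent. Given $\boldsymbol\xi$, the sets $S_i$ are independent, with the following laws.

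- For interval evidence, each $c$ belongs to $S_i$ independently with probability $p_{ci}=1-e^{-B_{ci}}$, conditioned on $S_i\ne\emptyset$.
- For an exact observation, $S_i=\{c\}$ with probability proportional to $B_{ci}$.

The algorithm never uses $\boldsymbol\xi$. One *update* chooses a uniformly random variable $i$ and redraws $S_i$ from its law given the other sets. By (3), this needs two local values for each function containing $i$. For exact observations it is the discrete sampler of [16].

**Theorem (Mixing).** *Under the assumptions of this section, the update has spectral gap at least $2^{-13}/(nD)$.*

*Proof.* Define

$$\operatorname{dist}(\boldsymbol\xi,\boldsymbol\xi')=\max_{c,i}\big|\log B_{ci}(\boldsymbol\xi)-\log B_{ci}(\boldsymbol\xi')\big|,$$

where the maximum omits those $B_{ci}$ that are identically $0$ or $\infty$. The others are positive on the relative interior of the support.

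*Step 1: nearby latent states give similar laws for $\mathbf S$.* Suppose that $\operatorname{dist}(\boldsymbol\xi,\boldsymbol\xi')\le\delta$. Interpolate each $\log B_{ci}$ linearly over a unit time interval, with slope $\delta_{ci}\in[-\delta,\delta]$. For interval evidence, the time derivative of $\log\Pr\{S_i\}$ is, up to a constant,

$$\sum_c\delta_{ci}B_{ci}\Big(\frac{\mathbf 1\{c\in S_i\}}{p_{ci}}-1\Big).$$

Before conditioning on $S_i\neq\emptyset$, the summands are independent and centered. After conditioning, the variance is therefore at most

$$\frac{\delta^2}{R_i}\sum_c\frac{B_{ci}^2(1-p_{ci})}{p_{ci}}\le\frac{\delta^2}{R_i}\sum_cp_{ci}\le\delta^2d_i.$$

We used $Be^{-B/2}\le1-e^{-B}$ and $p_{ci}\le R_i$. For an exact observation, the derivative is $\delta_{ci}$ at the chosen $c$, up to a constant, so its variance is at most $\delta^2$.

The derivative of $\log\Pr\{\mathbf S\}$ thus has mean zero and variance at most $\delta^2D$. Integrating in time, the two laws of $\mathbf S$ are within $\delta\sqrt D/2$ in total variation. From now on take $\delta=D^{-1/2}$.

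*Step 2: isoperimetry.* We use the following result of [12]. Let a log-concave law $\pi$ have compact support. For points $\boldsymbol\xi,\boldsymbol\xi'$ of the support, let the chord through them have ends $\boldsymbol\eta,\boldsymbol\eta'$, in the order $\boldsymbol\eta,\boldsymbol\xi,\boldsymbol\xi',\boldsymbol\eta'$. Their cross-ratio is

$$\frac{|\boldsymbol\xi-\boldsymbol\xi'|\,|\boldsymbol\eta-\boldsymbol\eta'|}{|\boldsymbol\eta-\boldsymbol\xi|\,|\boldsymbol\xi'-\boldsymbol\eta'|}.$$

If measurable sets $\Omega_1,\Omega_2,\Omega_3$ partition the support, and all cross-ratios between $\Omega_1$ and $\Omega_2$ are at least $\delta$, then

$$\pi(\Omega_3)\ge\delta\,\pi(\Omega_1)\pi(\Omega_2). \tag{4}$$

Suppose that $B$ is affine and nonnegative on the support, and $B(\boldsymbol\xi)<B(\boldsymbol\xi')$. The cross-ratio is at least

$$\frac{|\boldsymbol\xi-\boldsymbol\xi'|}{|\boldsymbol\eta-\boldsymbol\xi|}=\frac{B(\boldsymbol\xi')-B(\boldsymbol\xi)}{B(\boldsymbol\xi)-B(\boldsymbol\eta)}\ge\log\frac{B(\boldsymbol\xi')}{B(\boldsymbol\xi)}.$$

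So (4) holds whenever $\operatorname{dist}(\Omega_1,\Omega_2)\ge\delta$. Restricting $\pi$ to large balls and passing to the limit removes the compactness assumption.

*Step 3: conductance.* Consider the reversible chain $\boldsymbol\xi\to\mathbf S\to\boldsymbol\xi'$ and a measurable set $\Omega$. Let $\Omega_1\subseteq\Omega$ and $\Omega_2\subseteq\Omega^c$ be the points that cross to the other side with probability below $1/4$. Let $\Omega_3$ be the remainder. By Step 1, $\operatorname{dist}(\Omega_1,\Omega_2)\ge\delta$. By reversibility, the stationary flow out of $\Omega$ is at least $\pi(\Omega_3)/8$.

If $\pi(\Omega_1)\ge\pi(\Omega)/2$ and $\pi(\Omega_2)\ge\pi(\Omega^c)/2$, then (4) gives $\pi(\Omega_3)\ge\delta\pi(\Omega)\pi(\Omega^c)/4$. Otherwise this bound is immediate. The flow is therefore at least $\delta\pi(\Omega)\pi(\Omega^c)/32$. Cheeger's inequality [8] bounds the spectral gap of this chain below by $\gamma=(\delta/32)^2/8=2^{-13}/D$.

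*Step 4: removing the latent variables (cf. [10]).* The operator of this chain is $Q^*Q$, where $Q$ is conditional expectation given $\mathbf S$. So $Q$ and $Q^*$ have squared norm at most $1-\gamma$ on centered functions. For any $f(\mathbf S)$ it follows that

$$\gamma\operatorname{Var}f\le\mathbb E\operatorname{Var}(f\mid\boldsymbol\xi)\le\sum_i\mathbb E\operatorname{Var}(f\mid\mathbf S_{-i},\boldsymbol\xi)\le\sum_i\mathbb E\operatorname{Var}(f\mid\mathbf S_{-i}).$$

The middle step is the Efron–Stein inequality, which applies because the $S_i$ are independent given $\boldsymbol\xi$. The last sum is $n$ times the Dirichlet form of the update. □

We estimate $Z$ as a product of ratios, in the manner of [7]. Two standard inequalities from reliability theory [2] control these ratios.

**Lemma (Ratios).** *Let $R\ge0$ be concave and have mean $1$ under a log-concave law. Then $\mathbb ER^2\le2$, and $\Pr\{R<t\}\le t$ for $0\le t\le1$.*

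*Proof.* The function $G(t)=\Pr\{R\ge t\}$ is log-concave with $G(0)=1$, so $G(s+t)\le G(s)G(t)$. Integrating over $s,t\ge0$ gives $\mathbb ER^2/2\le1$. Since $G(R)$ stochastically dominates a uniform variable, Jensen's inequality gives $\log G(1)\ge\mathbb E\log G(R)\ge-1$. Hence $G(t)\ge e^{-t}$ for $t\le1$. □

*Proof of the positive halves.* In *stage $j$*, weaken the evidence on each $X_i$ with $i>j$ to $X_i\le b_i$, and let $Z_j$ be the likelihood. Then $Z_0=F(\mathbf b)$ and $Z_n=Z$. In stage $0$ the state $\mathbf S$ is deterministic. With expectations taken in stage $j-1$,

$$Z_j/Z_{j-1}=\mathbb ER_j=\mathbb E\hat R_j,\qquad\hat R_j=\mathbb E[R_j\mid\mathbf S].$$

Here $\hat R_j$ equals $1-\prod_c\mathbb E[e^{-B_{cj}}\mid\mathbf S]$ or $\sum_c\mathbb E[B_{cj}\mid\mathbf S]$. Each of these conditional expectations is a ratio of local values. The lemma, with the inequalities of Jensen and Markov, gives for $t\le1/2$

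$$\mathbb E\hat R_j^2\le2(\mathbb ER_j)^2,\qquad\Pr\{\hat R_j<t\,\mathbb ER_j\}\le2\Pr\{R_j<2t\,\mathbb ER_j\}\le4t. \tag{5}$$

Take a sample from stage $j-1$ and redraw $S_j$ under stage $j$. The result has density $\mathbb ER_j/\hat R_j$ with respect to the stage $j$ law. By (5), this density is at most $1/t$ outside a part of mass at most $4t$. The update operator is positive semidefinite. By the Mixing Theorem, $O(nD\log(1/t))$ further updates therefore bring the total variation error below $5t$. Starting from stage $0$, we can sample any stage with error at most $5nt$.

For each $j$, average $\hat R_j$ over $s=\lceil16n/\varepsilon^2\rceil$ fresh samples. Output $Z_0$ times the product of the averages. With exact samples, this estimate is unbiased and has relative variance at most $(1+1/s)^n-1\le\varepsilon^2/8$. By Chebyshev's inequality it fails with probability at most $1/8$. Taking $t=1/(40n^2s)$ makes the sampling errors add at most another $1/8$. The number of updates is $O(n^2s\cdot nD\log(1/t))$, as claimed. □

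## 5 Hardness of inference without log-concavity

Let $\nu$ be a law on $[0,\infty)^d$ with all exponential moments finite, mean $\bar{\mathbf z}$ and covariance $\Sigma$. Let $M$ be a diagonal matrix with positive diagonal. We call $(\nu,M)$ *unstable* if $M\Sigma$ has an eigenvalue greater than $1$.

**Lemma (Instability).** *Suppose that $H$ is not log-concave on $U$. Then there are levels $u_1,\dots,u_d\in U$, an integer $N\ge0$ and $\boldsymbol\lambda\in(0,\infty)^d$ with the following property. Let $\nu$ be the law of $\mathbf z=(H(u_r))_r$, reweighted by $e^{-\boldsymbol\lambda\cdot\mathbf z}\prod_rz_r^N$. Then $(\nu,\operatorname{diag}(\lambda_r/\bar z_r))$ is unstable.*

*Proof.* Choose levels that violate the definition, and put

$$\Psi_N(\mathbf y)=\log\mathbb E\Big[\prod_rz_r^N\exp(-e^{y_r}z_r)\Big].$$

At $y_r=\log\lambda_r$, the Hessian of $\Psi_N$ is

$$\operatorname{diag}(\boldsymbol\lambda)\,\Sigma\,\operatorname{diag}(\boldsymbol\lambda)-\operatorname{diag}(\lambda_r\bar z_r).$$

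It has a positive eigenvalue exactly when the stated pair is unstable. It therefore suffices to show that some $\Psi_N$ is not concave.

If $0<\Pr\{z_r=0\}<1$ for some $r$, keep only that level. Then $\Psi_0$ is bounded and nonconstant on $\mathbb R$, so it is not concave.

Otherwise $\log\mathbf z$ is finite. Let $\Gamma_r$ be independent $\mathrm{Gamma}(N)$ variables. The density of $(\log\Gamma_r-\log z_r)_r$ is proportional to $\exp(N\sum_ry_r+\Psi_N(\mathbf y))$. If every $\Psi_N$ were concave, the vectors $(\log(\Gamma_r/N)-\log z_r)_r$ would all have log-concave laws. So would their weak limit $-\log\mathbf z$, which is a contradiction. □

We next show that any unstable pair encodes Max-Cut. Let $G$ be a cubic graph with $q$ vertices, and let $\operatorname{cut}(G)$ be the size of its largest cut. Give each vertex $v$ two *clouds* of $m$ sites each. Place an independent sample from $\nu$ at every site, and let $\mathbf p_v,\mathbf p'_v$ be the two cloud averages. For a matrix $K$, a vector $\mathbf h$, a number $\kappa$ and a coordinate $r$, define

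$$\Xi_m(G)=\mathbb E\exp\Big(m\sum_v\big[\mathbf h\cdot(\mathbf p_v+\mathbf p_v')-\mathbf p_v^TK\mathbf p'_v\big]-m\kappa\sum_{vw\in G}\big[p_{v,r}p_{w,r}+p'_{v,r}p'_{w,r}\big]\Big). \tag{6}$$

**Lemma (Max-Cut).** *Let $(\nu,M)$ be unstable and let $\rho>0$. There are a symmetric $K$ with positive entries within $\rho$ of those of $M$, a vector $\mathbf h$ within $\rho$ of $M\bar{\mathbf z}$, a number $\kappa\in(0,\rho)$, a coordinate $r$, and constants $k_0$ and $k_1>0$, such that for all large $m$ and all cubic $G$,*

$$\big|m^{-1}\log\Xi_m(G)-k_0q-k_1\operatorname{cut}(G)\big|\le\rho k_1q. \tag{7}$$

*Proof.* Let $I$ be the Cramér rate function of $\nu$. It is lower semicontinuous and grows faster than linearly. On $[0,\infty)^{2d}$, put

$$J(\mathbf p,\mathbf p')=\mathbf h_0\cdot(\mathbf p+\mathbf p')-\mathbf p^TK\mathbf p'-I(\mathbf p)-I(\mathbf p').$$

For bounded $\mathbf h_0$ and bounded, entrywise nonnegative $K$, the maximizers of $J$ lie in a fixed compact set. So do its maximizers on the diagonal $\mathbf p=\mathbf p'$.

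*Step 1: the maximum is off the diagonal.* At $K=M$ and $\mathbf h_0=M\bar{\mathbf z}$,

$$J-\bar{\mathbf z}^TM\bar{\mathbf z}=-(\mathbf p-\bar{\mathbf z})^TM(\mathbf p'-\bar{\mathbf z})-I(\mathbf p)-I(\mathbf p').$$

This is nonpositive on the diagonal. Choose $\mathbf t\ne0$ with $M\Sigma\mathbf t=\mu\mathbf t$ and $\mu>1$. Let $\mathbf p,\mathbf p'$ be the means of $\nu$ tilted by $e^{\pm\epsilon\mathbf t\cdot\mathbf z}$. They equal $\bar{\mathbf z}\pm\epsilon\Sigma\mathbf t+o(\epsilon)$, and $I$ equals $\epsilon^2\mathbf t^T\Sigma\mathbf t/2+o(\epsilon^2)$ at both. The right side becomes

$$\epsilon^2(\mu-1)\,\mathbf t^T\Sigma\mathbf t+o(\epsilon^2),$$

which is positive for small $\epsilon$. So the maximum of $J$ exceeds its maximum on the diagonal. By compactness, this persists for nearby parameters.

*Step 2: there are exactly two maximizers.* The value $J^*=\max J$ is a convex function of $(K,\mathbf h_0)$ on symmetric matrices with positive entries. Choose a point of differentiability close to $(M,M\bar{\mathbf z})$. Each maximizer supplies a subgradient there. Hence all maximizers share the same values of $\mathbf p+\mathbf p'$ and $\mathbf p\mathbf p'^T+\mathbf p'\mathbf p^T$.

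These values determine $(\mathbf p-\mathbf p')(\mathbf p-\mathbf p')^T$, and so they determine $\mathbf p-\mathbf p'$ up to sign. The maximizers are therefore $(\mathbf p^+,\mathbf p^-)$ and $(\mathbf p^-,\mathbf p^+)$, with $\mathbf p^+\ne\mathbf p^-$. Choose $r$ with $p_r^+\ne p_r^-$, and put

$$c_0=(p_r^++p_r^-)/2,\qquad c_1=|p_r^+-p_r^-|/2\le c_0,\qquad\mathbf h=\mathbf h_0+3\kappa c_0\mathbf e_r.$$

*Step 3: coupling the vertices.* Write $s_v=p_{v,r}-c_0$ and $s_v'=p'_{v,r}-c_0$. The exponent in (6), divided by $m$, is

$$\sum_v\big[\mathbf h_0\cdot(\mathbf p_v+\mathbf p'_v)-\mathbf p_v^TK\mathbf p'_v\big]-\kappa\sum_{vw\in G}(s_vs_w+s'_vs'_w)+3\kappa c_0^2q.$$

Set $k_1=4\kappa c_1^2$ and $k_0=J^*+3\kappa(c_0^2-c_1^2)$.

For the lower bound, fix a largest cut. Restrict each pair $(\mathbf p_v,\mathbf p_v')$ to a small neighborhood of one maximizer or the other, according to the side of $v$. Apply the lower bound in Cramér's theorem [4] separately to each vertex. This gives $m^{-1}\log\Xi_m\ge k_0q+k_1\operatorname{cut}(G)-\eta q$ for any fixed $\eta>0$ and all large $m$.

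For the upper bound, let $g(s)=c_0\big||s|-c_1\big|$. For $s,s'\ge-c_0$, with $\operatorname{sgn}0=1$,

$$-ss'\le-c_1^2\operatorname{sgn}(s)\operatorname{sgn}(s')+g(s)+g(s'). \tag{8}$$

If $s<0\le s'$, this follows from $|s||s'|=c_1^2+|s|(|s'|-c_1)+c_1(|s|-c_1)$ and $|s|\le c_0$. If the signs agree, it follows from $|s||s'|\ge c_1^2-c_1(c_1-|s|)_+-c_1(c_1-|s'|)_+$.

Apply (8) to every edge in both layers. The sign terms contribute at most $\kappa c_1^2(4\operatorname{cut}(G)-3q)$. The remaining expectation factorizes over vertices, and its exponent is bounded above by a linear function. By Cramér's theorem and Varadhan's lemma [4], $m^{-1}$ times the logarithm of each factor tends to

$$\max\big[J+3\kappa\big(g(p_r-c_0)+g(p'_r-c_0)\big)\big].$$

As $\kappa\to0$, the points attaining this maximum approach the two maximizers of $J$, where both $g$ terms vanish. The maximum is therefore $J^*+o(\kappa)$. Since $k_1$ is proportional to $\kappa$, taking $\kappa$ small and then $m$ large proves (7). □

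There is an absolute constant $\gamma_0>0$ such that approximating $\operatorname{cut}(G)$ within $\gamma_0q$ on cubic graphs is NP-hard [1]. Take $\rho\le\gamma_0/4$. To prove hardness it now suffices, for one large constant $m$, to build networks with $O(q)$ variables such that

$$\big|\log Z-\log\Xi_m(G)-k_2q\big|\le\rho k_1mq, \tag{9}$$

where $k_2$ does not depend on $G$. Indeed, by (7) and (9), an approximation of $Z$ within $e^{\varepsilon_0n}$ determines $\operatorname{cut}(G)$ within $3\rho q$ when $\varepsilon_0$ is small. The reduction needs only fixed rational approximations of $k_0,k_1,k_2$.

*Proof of part (b) of the Dichotomy Theorem.* Take $N,\boldsymbol\lambda,\nu$ from the Instability Lemma. Let $M=(1-\epsilon)\operatorname{diag}(\lambda_r/\bar z_r)$, with $\epsilon>0$ small enough that $(\nu,M)$ is still unstable. Then $M\bar{\mathbf z}=(1-\epsilon)\boldsymbol\lambda$. For small $\rho$, the Max-Cut Lemma therefore gives $\mathbf h<\boldsymbol\lambda$ in every coordinate.

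Create one function for each site. A binary variable is attached to a function at level $(t,y)$ by using type $t$ and the map $g$ that equals $-\infty$, $y$, $\infty$ on $(-\infty,0)$, $[0,1)$, $[1,\infty)$. It is given *weight* $\delta$ by adding a univariate CDF with value $\delta$ at $0$. For example, if it is attached to two sites at levels $u_j,u_l$, it equals $1$ with conditional probability $1-\delta z_jz'_l$. Create the following variables.

- For each site and each $j$, attach $N$ variables at level $u_j$, with no univariate factor. Observe them to be $0$.
- For each site and each $j$, attach $m$ variables at level $u_j$, with weight $(\lambda_j-h_j)/m$.
- For each pair of sites from the two different clouds of one vertex, and each $j,l$, attach one variable at levels $u_j,u_l$, with weight $K_{jl}/m$.
- For each pair of sites in corresponding clouds of adjacent vertices, attach one variable at levels $u_r,u_r$, with weight $\kappa/m$.

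Observe the last three kinds to be $1$, and round their weights to rationals within $m^{-2}$. Each of their factors $1-\delta(\cdots)$ equals the corresponding exponential up to a factor $e^{O(m^{-2})}$, and there are $O(m)$ of them per site.

The first two kinds of variable turn the law of $\mathbf z$ into a constant multiple of $e^{\mathbf h\cdot\mathbf z}\nu$. The last two produce the bilinear terms of (6). There are $2mq$ sites, so the left side of (9) is $O(q)$, uniformly in $m$. Thus (9) holds for large $m$.

For conditional CDFs, apply the chain rule with the variables of the first kind listed first. Their joint probability is a fixed constant to the power $q$. Every later factor is at least $1/2$ when $m$ is large. Additive error $\varepsilon\le1/4$ in these factors therefore gives $Z$ within a factor $e^{4\varepsilon n}$. □

*Proof of the negative half of the Archimedean Densities Theorem.* Suppose that $V$ is not log-concave. By closure under weak limits, neither is its sum with an independent Gaussian of some small variance $1/P$. The second derivative of the log-density of this sum at $y$ is $P^2\Sigma-P$. Here $\Sigma$ is the variance of $\nu$, the law of $V$ reweighted by $\exp(Pyv-Pv^2/2)$. So $P\Sigma>1$ for some $y$. Choose $M<P$ with $M\Sigma>1$, and apply the Max-Cut Lemma with $d=1$ and with $\rho$ small enough that $K+3\kappa<P$.

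Create one function for each site, and variables with the following weights $\delta_i$:

- one variable of weight $\sqrt{K/m}$ for each pair of sites from the two different clouds of one vertex;
- one variable of weight $\sqrt{\kappa/m}$ for each pair of sites in corresponding clouds of adjacent vertices;
- $m$ private variables of weight $\sqrt{(P-K-3\kappa)/m}$ for each site.

Each function has $5m$ arguments, whose squared weights sum to $P$. Round the weights to rationals within $m^{-2}$. Let $t$ be a rational within $1/m$ of $\sum_{i\in c}\delta_i-Py-h$, which is positive for large $m$. Use $s_{ci}(x)=\sigma e^{-\delta_ix/\sigma}$ with $\sigma=t/(5m)$, and give every variable the univariate CDF $1/(1+e^{-2x})$. By (2), the density at the origin is

$$Z=2^{-n}\,\mathbb E\Big[e^{-t\sum_cV_c}\prod_i\Big(1+\delta_i\sum_{c\ni i}V_c\Big)\Big]. \tag{10}$$

For each shared variable, write

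$$1+\delta(V+V')=(1+\delta V)(1+\delta V')\Big(1-\frac{\delta V}{1+\delta V}\cdot\frac{\delta V'}{1+\delta V'}\Big).$$

Call the last factor its *interaction*. The other factors give each site the weight $f_m(v)=e^{-tv}\prod_{i\in c}(1+\delta_iv)$. As $m\to\infty$, this tends to $\exp((Py+h)v-Pv^2/2)$ uniformly on compact sets. Each $f_m$ is log-concave with $f_m(0)=1$, and the limit falls below $1$ for large $v$. So the $f_m$ are uniformly bounded for large $m$. By dominated convergence, the law of $V$ weighted by $f_m$ tends in total variation to a constant multiple of $e^{hv}\nu$.

The interactions in (10), like the bilinear factors in (6), are nonincreasing in each site variable. Restricting one site to $[0,L]$ therefore reduces either integral by a factor no worse than the fraction of that site's weighted mass lying in $[0,L]$. Fix $L$ so that these fractions are as close to $1$ as required, for all large $m$.

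On $[0,L]$, the logarithm of an interaction is $-\delta^2VV'+O(m^{-3/2})$, and each site is in $4m$ interactions. The two restricted integrals thus agree, apart from normalization, up to a factor $e^{o(1)}$ per site. This proves (9). □

## 6 Application: Copula families and topic models

**Standard families.** The Clayton frailty is $\mathrm{Gamma}(1/\theta)$. Clayton networks are therefore tractable for $0<\theta\le1$ and hard for every $\theta>1$. The Gumbel frailty has infinite mean. The frailties of the positively dependent Frank, Joe and Ali–Mikhail–Haq copulas are discrete and nonconstant. None of these laws is log-concave, so these four families are hard at every positive strength of dependence.

Gaussian CDFs with a common correlation $\varrho\in(0,1)$ have $H(y)=\Phi\big((y-\sqrt\varrho\,Y)/\sqrt{1-\varrho}\big)$, with $Y$ standard normal. At two distinct levels, $\log H$ lies on a curve $(\log\Phi(t),\log\Phi(t+a))$ with $a>0$. A log-concave law has convex support, so this curve would have to be a ray from the origin. But the ratio of its coordinates tends to $1$ at one end and to $0$ at the other. These families are also hard.

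More generally, tractability limits the strength of dependence. A single-type family with $\mathbb EH(u)=u$ on $[0,1]$ is an infinitely extendible copula family. Write $C(u,v)=\mathbb E[H(u)H(v)]$ for its bivariate copula.

**Theorem (Extremal Family).** *If such a family is log-concave on $(0,1)$, then*

$$C(u,v)\le\frac{uv}{u+v-uv},$$

*with equality for the Clayton family at $\theta=1$. Hence part (b) of the Dichotomy Theorem applies to every such family with Kendall's $\tau>1/3$ or with upper tail dependence.*

*Proof.* Let $H^*(u)=\exp(-V(1-u)/u)$ with $V$ standard exponential. This is the Clayton family at $\theta=1$. We claim that $\mathbb Ef(H(u))\le\mathbb Ef(H^*(u))$ for every continuous convex $f$ on $[0,1]$.

If $H(u)$ is constant, this is Jensen's inequality. Otherwise the log-concave density of $-\log H(u)$ exceeds the exponential density of $-\log H^*(u)$ exactly on an interval. Subtract from $f$ its chord across the corresponding interval of values of $H$. The chord has the same expectation under both laws. The remainder is nonpositive inside the interval and nonnegative outside it, which proves the claim.

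Let $Q_u,Q_u^*$ be the quantile functions of $H(u),H^*(u)$. The claim gives $\int_s^1Q_u\le\int_s^1Q_u^*$ for all $s$. So $\int Q_ug\le\int Q_u^*g$ for every nonnegative nondecreasing $g$. By the rearrangement inequality,

$$C(u,v)\le\int Q_uQ_v\le\int Q_u^*Q_v\le\int Q^*_uQ^*_v=\mathbb E[H^*(u)H^*(v)]=\frac{uv}{u+v-uv}.$$

Kendall's $\tau$ and the upper tail coefficient are monotone in $C$. For this bound they equal $1/3$ and $0$ [15]. □

**Topic models.** In LDA with $k$ given topics $\beta_1,\dots,\beta_k$, a document $w_1,\dots,w_n$ has probability $\mathbb E\prod_i\sum_c\beta_{c,w_i}\vartheta_c$, where $\boldsymbol\vartheta\sim\mathrm{Dirichlet}(\alpha,\dots,\alpha)$. The topics are part of the input.

**Theorem (LDA Threshold).** *Fix a rational $\alpha>0$. If $\alpha\ge1$, the random-scan collapsed Gibbs sampler for one document of positive probability has spectral gap at least $2^{-13}n^{-2}$. If $\alpha<1$, there is $\varepsilon_0>0$ such that approximating the document probability within a factor $e^{\varepsilon_0n}$ is NP-hard. In that case, unless NP = RP, no polynomial-time algorithm samples the posterior of $\boldsymbol\vartheta$ within total variation $\varepsilon_0$.*

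*Proof.* Let $V_c$ be independent $\mathrm{Gamma}(\alpha)$ variables. Then $\boldsymbol\vartheta=\mathbf V/\sum_cV_c$ is independent of $\sum_cV_c$, so the document probability is

$$\frac{\Gamma(k\alpha)}{\Gamma(k\alpha+n)}\,\mathbb E\prod_i\sum_c\beta_{c,w_i}V_c. \tag{11}$$

Reweighting a gamma variable by $e^{-tV}$ only rescales it. Up to a known factor, (11) is therefore the density of a Clayton network with $\theta=1/\alpha$, and $S_i$ is the topic assigned to word $i$. For $\alpha\ge1$, the Mixing Theorem applies with $D=n$.

Let $\alpha<1$. In (10), absorb the exponential by rescaling, and replace the constant $1$ in factor $i$ by $V^{(i)}/\alpha$ for a new $\mathrm{Gamma}(\alpha)$ variable $V^{(i)}$. This replacement does not change the expectation. Up to a known factor, (10) becomes $Y_n$, where

$$Y_j=\mathbb E\prod_{i\le j}\Big(\frac{V^{(i)}}{\alpha}+\delta_i'\sum_{c\ni i}V_c\Big),\qquad\delta_i'=\frac{\delta_i}{1+t}.$$

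Use one word for each factor and one topic for each gamma variable. Multiply all coefficients by a small constant, and put the remaining mass of each topic on an unused word. Then $Y_n$ has the form (11), up to a known factor, which proves the hardness of approximation.

The ratio $Y_{j-1}/Y_j$ is the posterior mean, given the first $j$ words, of the share of $V^{(j)}/\alpha$ in factor $j$. This share is a function of $\boldsymbol\vartheta$ with values in $[0,1]$. Under the weighting that defines $Y_{j-1}$, each $V_c$ is a mixture of $\mathrm{Gamma}(\alpha+l)$ laws with $l\le5m$. Hence $Y_j/Y_{j-1}\le1+2\delta'_j(\alpha+5m)$, which is bounded by a constant.

A sampler with sufficiently small constant error would therefore estimate every ratio to any prescribed constant relative accuracy, with high probability. Multiplying the estimates would approximate $Y_n$ well enough to give NP $\subseteq$ BPP, and hence NP = RP. □

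## 7 Discussion and future work

For latent families, a property of a single local function decides whether inference is tractable on all graphs. If that function's latent log-CDF has a log-concave law, a Gibbs sampler built from the same quantities as DSP succeeds on every graph, with bounds that do not depend on the parameters or the evidence. If not, no polynomial-time algorithm succeeds on all instances unless NP = RP.

The classification has three limits. First, the hard networks use functions with a bounded number of arguments, but the bound depends on the family and we have not estimated it. We do not classify families at a prescribed small arity, such as two or three. Second, the evidence in the hard instances is chosen adversarially, and inference on data drawn from the model may have a different threshold. Third, exact continuous observations are treated only for Archimedean families. It would also be useful to reduce the exponent in the running time, and to know whether a deterministic algorithm can cover the whole log-concave range.

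## References

[1] Alimonti, P. and Kann, V. (2000) Some APX-completeness results for cubic graphs. *Theoretical Computer Science* **237**, 123-134.

[2] Barlow, R.E. and Proschan, F. (1975) Statistical theory of reliability and life testing. *Holt, Rinehart and Winston*.

[3] Borell, C. (1974) Convex measures on locally convex spaces. *Arkiv för Matematik* **12**, 239-252.

[4] Dembo, A. and Zeitouni, O. (1998) Large deviations techniques and applications, Second edition. *Springer*.

[5] Huang, J.C. and Frey, B.J. (2008) Cumulative distribution networks and the derivative-sum-product algorithm. *In Proceedings of UAI 2008*. arXiv:1206.3259.

[6] Huang, J.C., Jojic, N. and Meek, C. (2010) Exact inference and learning for cumulative distribution functions on loopy graphs. *In Advances in Neural Information Processing Systems 23*, 874-882.

[7] Jerrum, M.R., Valiant, L.G. and Vazirani, V.V. (1986) Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science* **43**, 169-188.

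[8] Lawler, G.F. and Sokal, A.D. (1988) Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality. *Trans. Amer. Math. Soc.* **309**, 557-580.

[9] Liebscher, E. (2008) Construction of asymmetric multivariate copulas. *J. Multivariate Analysis* **99**, 2234-2250.

[10] Liu, J.S. (1994) The collapsed Gibbs sampler in Bayesian computations with applications to a gene regulation problem. *J. Amer. Statist. Assoc.* **89**, 958-966.

[11] Lovász, L. (1999) Hit-and-run mixes fast. *Mathematical Programming* **86**, 443-461.

[12] Lovász, L. and Vempala, S. (2007) The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms* **30**, 307-358.

[13] Maennel, H. (2020) Exact marginal inference in Latent Dirichlet Allocation. arXiv:2004.00115.

[14] Marshall, A.W. and Olkin, I. (1988) Families of multivariate distributions. *J. Amer. Statist. Assoc.* **83**, 834-841.

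[15] Nelsen, R.B. (2006) An introduction to copulas, Second edition. *Springer*.

[16] Silva, R. (2015) Bayesian inference in cumulative distribution fields. arXiv:1511.02796.

[17] Sly, A. and Sun, N. (2014) Counting in two-spin models on $d$-regular graphs. *Annals of Probability* **42**, 2383-2416.

[18] Sontag, D. and Roy, D.M. (2011) Complexity of inference in latent Dirichlet allocation. *In Advances in Neural Information Processing Systems 24*.
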